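\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newcommand{\cost}{\mathsf{cost}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\slack}{\mathsf{slack}}
\newcommand{\dep}{\mathsf{dep}}

\title{Online $k$-crashing Plan with a Doubly Logarithmic Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A project is a directed acyclic graph whose edges are jobs, and a job can be shortened (crashed) at a price. The $k$-crashing problem asks for the cheapest way to finish $k$ days early. Luo, Jin and Ye proved that buying one cheapest day at a time costs at most $H_k=\frac11+\dots+\frac1k$ times the optimum. This greedy algorithm never cancels a purchase, and when it buys the $i$-th day it consults only jobs whose total float in the original project is less than $i$. We call any algorithm with these two properties \emph{online}.

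We give a deterministic online algorithm with ratio $O(\log\log\min\{k,\Delta\})$ for all $k$ simultaneously, where $\Delta$ is the largest number of jobs on a path. It assumes integer durations and positive linear or convex costs, outputs integer plans, and knows neither $k$ nor $\Delta$ in advance.

We also show that the network structure is essential. If paths are replaced by arbitrary sets of jobs, no online algorithm beats $H_k$, even with randomization and fractional plans.
\end{abstract}

\section{Introduction}

The cheapest way to speed up a project by $k$ days can be found in polynomial time. However, the optimal plan for $k+1$ days need not contain the optimal plan for $k$ days. A manager whose deadline is tightened repeatedly, and who gets no refunds, cannot simply follow the optimum.

The greedy algorithm analyzed by Luo, Jin and Ye~\cite{LJY} suits this manager. It only adds to its plan, and it needs no information about a job until that job lies on a path that is too long for the current deadline. So their bound $H_k$ is also a competitive ratio for an online problem. They asked whether it can be replaced by a constant. We ask how far it can be reduced by \emph{any} algorithm that works without refunds and without lookahead.

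Our main result (Theorem~\ref{thm:main}) reduces the ratio exponentially, to
\[
O(\log\log\min\{k,\Delta\}),
\]
in the model of Subsection~\ref{sub:model}. Here $\Delta$ is the largest number of jobs on a path. In particular, the ratio is $O(\log\log m)$ for a project with $m$ jobs, however large the durations and prices are. The algorithm runs the greedy rule, but occasionally pays to speed up the known part of the project ahead of time. The sizes of these payments follow a binary counter.

The analysis rests on a structural property of networks (Lemma~\ref{lem:potential}). The cost of an optimal plan can be spread over time so that the share of any interval pays, up to a constant factor, for keeping all paths through newly revealed jobs on schedule until that interval ends. For comparison, we show that $H_k$ cannot be improved when the constraints are arbitrary sets of jobs (Theorem~\ref{thm:sets}).

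The improvement is asymptotic, as our constant is large. The algorithm also uses minimum-cost flows on all the revealed jobs, whereas the greedy rule needs only cuts of the critical graph. We do not determine whether a constant ratio is possible online.

\subsection{Description of the online $k$-crashing problem}\label{sub:model}

A project $N$ is a directed acyclic graph with one source $s$ and one sink $t$. Each edge $e$ is a job with normal duration $b_e$ and minimum duration $a_e$, where $0\le a_e\le b_e$ are integers. The successive days removed from $e$ have prices
\[
0<c_e(1)\le c_e(2)\le\dots\le c_e(b_e-a_e).
\]
This includes both the linear case and the convex case of~\cite{LJY}. Let $d(N)$ be the length of a longest $s$--$t$ path under the normal durations.

The \emph{slack} of an $s$--$t$ path $P$ is $\slack(P)=d(N)-\sum_{e\in P}b_e$. The \emph{total float} of a job is the least slack of a path through it. Let $N_i$ consist of the jobs with total float less than $i$. These are exactly the jobs that lie on a path which must be shortened in order to save $i$ days.

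At step $i=1,2,\dots$, an \emph{online algorithm} is shown $N_i$ with its durations and prices. It must then add to its purchases so that the project is at least $i$ days shorter than $d(N)$. It is not told when the process stops. We compare its total spending after step $k$ with the least cost $\OPT(k)$ of saving $k$ days. Throughout, we consider only values of $k$ for which saving $k$ days is possible.

\subsection{Related work (about $k$-crashing)}

Fulkerson~\cite{Ful} and Kelley~\cite{Kel} solved the offline problem through its dual, a minimum-cost flow problem. Convex costs are treated in~\cite{AHO}. Phillips and Dessouky~\cite{PD} move from each optimal plan to the next by one cut computation, but they may undo earlier crashing. See Hochbaum~\cite{Hoc} for faster variants.

If the whole project is known in advance, the absence of refunds costs only a constant factor. One repeatedly doubles a budget and buys the best plan within it, as is standard in incremental optimization~\cite{LNRW}. This does not suffice online, because the plan just bought can be invalidated by a job revealed at the next step. The closest earlier result is the bound $H_k$ of~\cite{LJY}, and we know of no better published bound in terms of $k$ for an online algorithm.

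\subsection{Related work (about online algorithms)}

Online crashing is a covering problem with one constraint for each path and deadline. For fractional plans and linear costs, general online covering algorithms give ratios $O(\log m)$~\cite{BN} and $O(\log\Delta)$~\cite{GN}. Our bound is exponentially smaller and holds for integer plans.

The budget sequence $1,2,1,4,1,2,1,8,\dots$ is borrowed from the logarithmic method of Bentley and Saxe~\cite{BS}, whose competitive analysis is studied in~\cite{MRYY}. It is also close to the restart schedule of Luby, Sinclair and Zuckerman~\cite{LSZ}. The adversary in Section~\ref{sec:sets} uses shrinking sets, a familiar device in lower bounds for online covering~\cite{BN}.

\section{Online $k$-crashing problem}

Logarithms written $\log$ have base $2$, and $H_0=0$. A \emph{path} runs from $s$ to $t$ unless other endpoints are given.

\begin{description}
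\item[Plan $X$.] A plan assigns to each job an integer $X_e$ with $0\le X_e\le b_e-a_e$. Its cost is $\cost(X)=\sum_e\sum_{j\le X_e}c_e(j)$. A \emph{fractional plan} may have real entries. Its cost is defined by linear interpolation and is a convex function. We write $X(P)=\sum_{e\in P}X_e$.

\item[$i$-crashing.] A plan is \emph{$i$-crashing for} a subnetwork if $\slack(P)+X(P)\ge i$ for every path $P$ of that subnetwork. If no subnetwork is named, we mean $N$. A plan is $i$-crashing exactly when it is $i$-crashing for $N_i$. So $\OPT(i)$ can be computed at step $i$. Set $\OPT(i)=0$ for $i\le0$.

\item[Extra cost.] The extra cost of raising $Y$ to $Y'\ge Y$ is $\cost(Y')-\cost(Y)$.

\item[Depth.] $\dep(N)$ is the largest number of jobs on a path of $N$. Thus $\Delta=\dep(N)$.
\end{description}

We use the following classical fact~\cite{Ful,Kel,AHO}, which comes from the total unimodularity of the time--cost linear program (see also~\cite{Hoc}).

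\begin{fact}\label{fact:int}
Let $Y$ be a plan and $T$ an integer. Suppose a fractional plan $X\ge Y$ is $T$-crashing for $N$, or for some $N_i$. Then so is an integer plan $X'\ge Y$ with $\cost(X')\le\cost(X)$. A cheapest such plan can be computed in polynomial time.
\end{fact}

Let $D(i)=\OPT(i)-\OPT(i-1)$. The average of optimal plans for $i-1$ and $i+1$ is $i$-crashing, so Fact~\ref{fact:int} gives $0<D(1)\le D(2)\le\cdots$.

At step $i$ the algorithm computes three parameters.
\begin{itemize}
\item $h_i$ is the least number of the form $2^{2^{2^q}}$, with $q=0,1,2,\dots$, that is at least $\min\{i,\dep(N_i)\}$.
\item $p_i$ is the integer with $h_i^{p_i-1}<D(i)\le h_i^{p_i}$.
\item $B_i$ is the least integer power of $2$ that is at least $2S_i$, where $S_i$ is the sum of those $D(j)$ with $j\le i$ and $D(j)>h_i^{p_i-2}$.
\end{itemize}
A \emph{round} is a maximal interval of steps with the same triple $(h_i,p_i,B_i)$. For an integer $f\ge1$, let $2^{\nu(f)}$ be the largest power of $2$ dividing $f$.

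\begin{algorithm}[h]
\caption{Online algorithm for $k$-crashing.}\label{alg:main}
\begin{algorithmic}
\State $Y\gets 0$;
\For{$i=1,2,\dots$}
  \State $u\gets B_i/\log h_i$;
  \If{step $i$ begins a round} $f\gets0$; $R\gets u$; \EndIf
  \While{$Y$ is not $i$-crashing}
    \State Find the cheapest addition making $Y$ $i$-crashing; let $c$ be its extra cost;
    \If{$c\le R$}
      \State Buy it; $R\gets R-c$; \Comment{a \emph{cut}}
    \Else
      \State $f\gets f+1$; $R\gets u$;
      \State Find the largest $T$ such that $Y$ can be made $T$-crashing for $N_i$
      \State \quad at extra cost at most $2^{\nu(f)}u$, and buy this; \Comment{\emph{extension} $f$}
    \EndIf
  \EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

During step $i$ the plan $Y$ is already $(i-1)$-crashing. So the cheapest addition is a minimum cut of the current critical graph, as in~\cite{LJY}, and this graph lies in $N_i$. Algorithm~\ref{alg:main} is therefore online.

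\begin{theorem}\label{thm:main}
Let $N$ be a project as in Subsection~\ref{sub:model}. After every step $k$, Algorithm~\ref{alg:main} holds a $k$-crashing plan $Y$ with
\[
\cost(Y)\le C\log\log\bigl(3+\min\{k,\dep(N)\}\bigr)\cdot\OPT(k),
\]
where $C$ is an absolute constant. Each step takes polynomial time.
\end{theorem}

We derive the theorem from the next lemma, whose proof occupies Subsections~\ref{sub:one} and~\ref{sub:two}.

\begin{lemma}\label{lem:round}
Consider the first $K$ steps $i_0+1,\dots,i_0+K$ of a round with parameters $(h,p,B)$. Suppose that
\begin{enumerate}
\item[(a)] the plan held at the start of the round can be made $(i_0+K)$-crashing at extra cost at most $B$, and
\item[(b)] every cut computed in these steps has extra cost at most $h^2B/K$.
\end{enumerate}
Then these steps make fewer than $256\log h$ extensions and spend at most $128\,(12+\log\log h)\,B$.
\end{lemma}

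Both hypotheses will follow from a simple truncation.

\begin{proposition}\label{prop:trunc}
Let $h\ge\min\{i,\dep(N_i)\}$ and $K\ge1$ be integers. Any $(i-K)$-crashing plan $Y$ can be made $i$-crashing at extra cost at most $\OPT(i)-\OPT(i-hK)$.
\end{proposition}

\begin{proof}
Let $X$ be an optimal $i$-crashing plan, and put
\[
Y'_e=\max\{Y_e,\min\{X_e,Y_e+K\}\}.
\]
On any path, either some job gains $K$ days, or $Y'\ge X$ on every job. So $Y'$ is $i$-crashing.

Let $X^-_e=\max\{X_e-K,0\}$. On job $e$ we buy at most $K$ days, all among its first $X_e$ days. Since prices are nondecreasing, the extra cost is at most $\cost(X)-\cost(X^-)$.

Finally, $X^-$ is $(i-hK)$-crashing. This is trivial if $h\ge i$. Otherwise each path of $N_i$ has at most $h$ jobs, and every other path has slack at least $i$. Hence $\cost(X^-)\ge\OPT(i-hK)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
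Cut the last round off at step $k$. Consider a round with parameters $(h,p,B)$, with $K$ steps, and with last step $i$. Each of its steps $j$ has $D(j)>h^{p-1}$, so $Kh^{p-1}\le S_i\le B/2$.

By Proposition~\ref{prop:trunc}, the extra cost in (a) is at most
\[
\sum_{i-hK<j\le i}D(j)\le S_i+hK\cdot h^{p-2}\le 2S_i\le B.
\]
By the same proposition with $K=1$, a cut at a step $j$ of the round costs at most $hD(j)\le h^{p+1}\le h^2B/K$. So Lemma~\ref{lem:round} applies to every round.

The triples $(h_i,p_i,B_i)$ are lexicographically nondecreasing, so different rounds have different triples. Fix $h$ and $p$, and let $S(h,p)$ be the sum of those $D(j)$ with $j\le k$ and $h^{p-2}<D(j)\le h^p$. The rounds with these two parameters have distinct values of $B$. These are powers of $2$ below $4S(h,p)$, so they sum to at most $8S(h,p)$. Since $\sum_pS(h,p)=2\,\OPT(k)$, the values $B$ of all rounds with a given $h$ sum to at most $16\,\OPT(k)$.

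Write $h_k=2^{2^{2^Q}}$. By Lemma~\ref{lem:round},
\[
\cost(Y)\le\sum_{q=0}^{Q}2048\,(12+2^q)\,\OPT(k)\le 2048\cdot26\cdot2^Q\,\OPT(k).
\]
The minimality of $h_k$ gives $2^Q\le2\log\log(3+\min\{k,\dep(N)\})$. So $C=2^{17}$ suffices.

Step $i$ makes $O(\log h_i)=O(\log^2(3+\dep(N_i)))$ extensions. Each is found by binary search on $T\le d(N)$, using Fact~\ref{fact:int}.
\end{proof}

\subsection{Proof (part I)}\label{sub:one}

Fix $K$ steps as in Lemma~\ref{lem:round}, and renumber them $1,\dots,K$. Let $Y_0$ be the plan at the start of the round, and define
\[
\ell(P)=\slack(P)+Y_0(P)-i_0\ \ge0 .
\]
A fractional plan $Y\ge Y_0$ \emph{covers $P$ to $r$} if $\ell(P)+(Y-Y_0)(P)\ge r$. Step $r$ ends when every path is covered to $r$.

Let $G_r=N_{i_0+r}$ be the network known at step $r\ge1$, and let $G_0$ be empty. Call a job \emph{$r$-late} if every path $P$ through it has $\ell(P)\ge r$. Every job outside $G_r$ is $r$-late. For $r\geq1$ this holds because its total float is at least $i_0+r$, and for $r=0$ it holds because $\ell\ge0$.

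By (a), some plan $Y_0+X$ covers every path to $K$ at extra cost at most $B$. Regard $X$ as a set of \emph{units}, each being one day of one job, and let $c_\mu$ be the price of unit $\mu$. Thus $\sum_\mu c_\mu\le B$.

\begin{lemma}\label{lem:potential}
There are numbers $\sigma_\mu\ge1$ such that the function
\[
\Psi(r)=\sum_{\mu}c_\mu\,\frac{\sigma_\mu}{\sigma_\mu+K-r}\qquad(0\le r\le K)
\]
has the following property. For all $0\le r\le T\le K$, some fractional plan $Z\ge Y_0$ with
\[
\cost(Z)-\cost(Y_0)\le25\,\bigl(\Psi(T)-\Psi(r)\bigr)
\]
covers to $T$ every path that contains an $r$-late job.
\end{lemma}

We prove Lemma~\ref{lem:potential} in the next subsection. Here we use it to bound the counter $f$. Let $L=\log h$, so that $u=B/L$, and define the increasing function
\[
\Pi(r)=200\bigl(\Psi(r)-\Psi(0)\bigr)+4u\,(H_K-H_{K-r}).
\]

\begin{proposition}\label{prop:complete}
Let $0\le r\le T\le K$, and suppose $Y\ge Y_0$ covers every path of $G_r$ to $T$. Then some fractional plan $Y'\ge Y$ covers every path of $N$ to $T$ at extra cost at most $(\Pi(T)-\Pi(r))/8$.
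\end{proposition}

\begin{proof}
Take the coordinatewise maximum of $Y$ and the plan $Z$ of Lemma~\ref{lem:potential}. Its extra cost over $Y$ is at most $\cost(Z)-\cost(Y_0)$.
\end{proof}

Let $\tau_f$ be the step at which extension $f$ is made, and put $\tau_0=0$.

\begin{proposition}\label{prop:counter}
$\Pi(\tau_f)\ge fu$ for every $f$.
\end{proposition}

\begin{proof}
Suppose not, and take the least $f$ with $\Pi(\tau_f)<fu$. Then $f\ge1$. Let $T$ be the largest integer in $[0,K]$ with $\Pi(T)\le(f+1)u$. Note that $T\ge\tau_f$. Write $r=\tau_{f-1}$ and $\tau=\tau_f$. We claim that

\smallskip
(1) from extension $f-1$ onwards, every path of $G_r$ is covered to $T$;

(2) $\tau-r>4\,(T-\tau+1)$;

(3) $\tau-r<4\,(T-\tau+1)$.
\smallskip

\noindent Claims (2) and (3) give the desired contradiction.

\medskip
\emph{Proof of (1).} For $g\ge1$, let $g'=g-2^{\nu(g)}$. Consider the numbers $f-1,(f-1)',(f-1)'',\dots,0$, obtained by repeatedly deleting the lowest binary one. We show for each such $g$, in increasing order, that all paths of $G_{\tau_g}$ are covered to $T$ from extension $g$ onwards. For $g=0$ this is vacuous.

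Let $g\ge1$. Since $f-1-g<2^{\nu(g)}$, we have $f+1-g'\le3\cdot2^{\nu(g)}$. The minimality of $f$ gives
\[
\Pi(T)-\Pi(\tau_{g'})\le(f+1-g')\,u\le3\cdot2^{\nu(g)}u .
\]
Just before extension $g$, the paths of $G_{\tau_{g'}}$ are covered to $T$ by induction. By Proposition~\ref{prop:complete} and Fact~\ref{fact:int}, the budget $2^{\nu(g)}u$ suffices to cover all paths of $G_{\tau_g}$ to $T$. Purchases outside $G_{\tau_g}$ are not needed for this. The extension goes as far as its budget allows, so it reaches at least $T$.

\medskip
\emph{Proof of (2).} Consider the cuts computed after extension $f-1$ (from the start of the round if $f=1$), up to the one that triggers extension $f$. Their costs sum to more than $u$. If $f\ge2$, then extension $f-1$ ends step $r$, by (1) and $T\ge r$. A cut that is bought also ends its step. So these cuts belong to distinct steps in $\{r+1,\dots,\tau\}$. In particular, $r<\tau$.

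At such a step $x$, the current plan $Y$ covers every path to $x-1$. We have $\Pi(T)-\Pi(r)\le2u$. So (1) and Proposition~\ref{prop:complete} give a fractional plan $Y'\ge Y$ that covers every path to $T$ at extra cost at most $u/4$. Then
\[
Y+\frac{Y'-Y}{T-x+1}
\]
covers every path to $x$. By convexity and Fact~\ref{fact:int}, the cut at step $x$ costs at most $u/(4(T-x+1))$. (This is the estimate behind the bound $H_k$ in~\cite{LJY}.) Summing over the steps,
\[
u<\frac u4\cdot\frac{\tau-r}{T-\tau+1}.
\]

\medskip
\emph{Proof of (3).} Let $J=K-r\ge1$ and $J'=K-T$. Then
\[
4u\,\frac{J-J'}{J}\le4u\,(H_J-H_{J'})\le\Pi(T)-\Pi(r)\le2u .
\]
Hence $J'\ge J/2>0$. So $T<K$, and $\Pi(T+1)>(f+1)u$. The increment
\[
I(x)=\Pi(x+1)-\Pi(x)=\sum_\mu\frac{200\,c_\mu\sigma_\mu}{(\sigma_\mu-1+K-x)(\sigma_\mu+K-x)}+\frac{4u}{K-x}
\]
is positive and increasing in $x$. Since $\sigma_\mu\ge1$ and $J'\ge J/2$, we have $I(T)\le4I(r)$. Also $(f-1)u\le\Pi(r)\le\Pi(\tau)<fu$. Therefore
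\[
(\tau-r)\,I(r)\le\Pi(\tau)-\Pi(r)<u<\Pi(T+1)-\Pi(\tau)\le4\,(T-\tau+1)\,I(r).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $j=\lfloor K/(h^2L)\rfloor$. By (b), any $j$ cuts cost at most $B/L=u$ together. An extension resets $R$ to $u$, so at most one extension is made in the last $j$ steps.

By Proposition~\ref{prop:counter}, every earlier extension has
\[
f\le\Pi(K-j)/u\le200L+4\,(H_K-H_j).
\]
Moreover,
\[
H_K-H_j\le1+\ln\frac K{j+1}\le1+\ln(h^2L)\le1+2L .
\]
So the number of extensions is at most $208L+5<256L$.

The extensions split the cuts into at most $256L$ groups, each costing at most $u$. So the cuts cost at most $256B$. Since $L$ is a power of $2$, the extensions cost at most
\[
u\sum_{f=1}^{256L}2^{\nu(f)}=256B\Bigl(1+\frac{\log(256L)}2\Bigr).
\]
The total is at most $128\,(12+\log L)\,B$.
\end{proof}

\subsection{Proof (part II)}\label{sub:two}

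It remains to prove Lemma~\ref{lem:potential}. The number $\sigma_\mu$ will be large when $X$ speeds up both the part of the project before $\mu$ and the part after it by many days. Units with small $\sigma_\mu$ can be left out until the last few steps. A path that contains both a late job and a unit with large $\sigma_\mu$ must contain many units, so a small fraction of each is enough.

\paragraph{Notation.} The function $\ell$ is a sum of job weights: give $e$ the weight $(Y_0)_e-b_e$, and add $d(N)-i_0$ if $e$ leaves $s$. Subdivide each job into one edge carrying this weight and one edge of weight $0$ for each of its units. Let $\ell^*$ be the same weighting, except that unit edges have weight $1$. Then
\begin{equation}\label{eq:feasible}
\ell^*(P)\ge K\quad\text{for every path }P .
\end{equation}

For a vertex $v$, let $\alpha(v)$ and $\beta(v)$ be the least $\ell$-weights of an $s$--$v$ path and of a $v$--$t$ path. Define $\alpha^*(v)$ and $\beta^*(v)$ in the same way from $\ell^*$. For a unit $\mu$ with tail $\mu^-$ and head $\mu^+$, set
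\[
\lambda_\mu=\alpha^*(\mu^-)-\alpha(\mu^-)+1,\qquad
\kappa_\mu=\beta^*(\mu^+)-\beta(\mu^+)+1,\qquad
\sigma_\mu=\min\{\lambda_\mu,\kappa_\mu\}.
\]
These numbers are at least $1$ and do not depend on $r$ or $T$.

Fix $r\le T$, and put $w=K-r$ and $w'=K-T$. Let $P$ be a path containing an $r$-late job $e_0$, and let $\delta=K-\ell(P)$. Then $\delta\le w$. To cover $P$ to $T$ we must shorten it by $\delta-w'$, so assume $\delta>w'$. Write $P[x,y]$ for the part of $P$ from $x$ to $y$.

Let $\theta=w'/4$. Let $v_1$ be the head of the last unit on $P$ with $\lambda_\mu\le\theta$, or $s$ if there is none. Let $v_2$ be the tail of the first unit on $P[v_1,t]$ with $\kappa_\mu\le\theta$, or $t$ if there is none. Let $M$ be the set of units on $P[v_1,v_2]$, and let $n=|M|$.

\begin{proposition}\label{prop:middle}
\textup{(1)} $n\ge\delta-w'/2$. \textup{(2)} Every $\mu\in M$ satisfies $w'/4<\sigma_\mu\le n+w$.
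\end{proposition}

\begin{proof}
We first note that
\begin{equation}\label{eq:ends}
\alpha^*(v_1)\le\ell(P[s,v_1])+\theta,\qquad
\beta^*(v_2)\le\ell(P[v_2,t])+\theta .
\end{equation}
The first inequality is trivial if $v_1=s$. Otherwise $v_1=\mu^+$ for a unit with $\lambda_\mu\le\theta$, and
\[
\alpha^*(v_1)\le\alpha^*(\mu^-)+1=\alpha(\mu^-)+\lambda_\mu\le\ell(P[s,v_1])+\theta .
\]
The second inequality is symmetric.

\smallskip
(1) Join an $\ell^*$-shortest $s$--$v_1$ path, the segment $P[v_1,v_2]$, and an $\ell^*$-shortest $v_2$--$t$ path. The result is a path, since the graph is acyclic. By \eqref{eq:feasible} and \eqref{eq:ends}, $K\le\ell(P)+n+2\theta$.

\smallskip
(2) The choice of $v_1$ and $v_2$ gives $\lambda_\mu,\kappa_\mu>\theta$, which is the lower bound.

For the upper bound, suppose first that $e_0$ contains $\mu$ or precedes it on $P$. Follow $P$ up to $\mu^+$, and continue along an $\ell$-shortest path to $t$. This path contains the $r$-late job $e_0$, so
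\[
\beta(\mu^+)\ge K-w-\ell(P[s,\mu^+]).
\]
On the other hand, $P[\mu^+,v_2]$ has at most $n-1$ units. So \eqref{eq:ends} gives
\[
\beta^*(\mu^+)\le\ell(P[\mu^+,t])+n-1+\theta .
\]
Subtracting, and using $\theta\le\delta$, we obtain $\kappa_\mu\le n+w+\theta-\delta\le n+w$.

If instead $e_0$ follows $\mu$, take an $\ell$-shortest path to $\mu^-$ and continue along $P$. In the same way,
\[
\alpha(\mu^-)\ge K-w-\ell(P[\mu^-,t]),\qquad
\alpha^*(\mu^-)\le\ell(P[s,\mu^-])+n-1+\theta ,
\]
and so $\lambda_\mu\le n+w$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Obtain $Z$ from $Y_0$ by adding, for each unit $\mu$, the amount
\[
z_\mu=\min\Bigl\{1,\ 25\Bigl(\frac{\sigma_\mu}{\sigma_\mu+w'}-\frac{\sigma_\mu}{\sigma_\mu+w}\Bigr)\Bigr\}
\]
to its job. Then $Y_0\le Z\le Y_0+X$, so $Z$ is a fractional plan. The cheapest days of a job are charged first. Hence the extra cost is at most $\sum_\mu c_\mu z_\mu\le25(\Psi(T)-\Psi(r))$.

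Let $P$, $\delta$, $M$ and $n$ be as above. For $\mu\in M$, Proposition~\ref{prop:middle}(2) gives
\[
z_\mu=\min\Bigl\{1,\ 25\cdot\frac{\sigma_\mu}{\sigma_\mu+w'}\cdot\frac{w-w'}{\sigma_\mu+w}\Bigr\}
\ge\min\Bigl\{1,\ \frac{5(w-w')}{n+2w}\Bigr\}.
\]
We must show that $n$ times the right side is at least $\delta-w'$.

Proposition~\ref{prop:middle}(1) gives $n\ge\delta-w'$, which settles the first term of the minimum. It also gives $\delta\le2n$. Since $\delta\le w$, we have $(\delta-w')w\le\delta(w-w')$. Therefore
\[
(\delta-w')(n+2w)\le(w-w')(n+2\delta)\le5n\,(w-w'),
\]
which settles the second term. So $Z$ covers $P$ to $T$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{An example where cuts alone do not suffice}

The following example shows that the extensions cannot be dropped from Algorithm~\ref{alg:main}. Let $k$ be a power of $2$, and let all prices be $1$. Take a chain of jobs $e_1,q_1,e_2,\dots,q_{k-1},e_k$. Each $e_j$ lasts one day, each $q_j$ lasts $k$ days, and all can be crashed to zero. Add uncrashable jobs of duration $(j-1)k$ from $s$ to the tail of $e_j$, and of duration $(k-j)k$ from the head of $e_j$ to $t$.

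Paths correspond to intervals $I\subseteq\{1,\dots,k\}$ and have normal length $(k-1)k+|I|$. Call the current length minus $(k-1)k$ the \emph{excess} of $I$. Crashing every $e_j$ shows that $\OPT(k)\le k$.

For $b=k,k/2,\dots,2$, split $\{1,\dots,k\}$ into consecutive blocks of size $b$. In each of $b/2$ steps, crash the middle job $q_j$ of every block by one day. After $x\le b/2$ such steps, each block has excess $b-x$, and no interval inside a block has more. The jobs between blocks have already been crashed by at least $b$, so no other interval has more either.

Thus each step saves one day. It is a cheapest way to do so, because the $k/b$ blocks give job-disjoint critical paths. With ties broken in this way, cuts alone cost at least $\frac12\log k\cdot\OPT(k)$.

\section{The problem on arbitrary set systems}\label{sec:sets}

Proposition~\ref{prop:middle} joins the beginning of one path to the end of another. We now show that some such use of the network is necessary.

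Replace the paths by an arbitrary family of sets $P$ of jobs, each with a nonnegative integer slack. The requirement at step $i$ is still $\slack(P)+Y(P)\ge i$, and a set is revealed at the first step that exceeds its slack. For fractional plans, the greedy rule still has ratio at most $H_k$. Indeed, by convexity its $i$-th step costs at most $\OPT(k)/(k-i+1)$.

\begin{theorem}\label{thm:sets}
On arbitrary set systems, no online algorithm has ratio less than $H_k$ at step $k$. This holds with unit prices, even if the algorithm is randomized, may use fractional plans, and knows $k$ and all jobs in advance.
\end{theorem}

\begin{proof}
Fix an integer $M\ge2$. Take $k!$ groups of $M^k$ jobs, where each job can be crashed by one day at price $1$. Initially all jobs are \emph{alive}. At step $i\le k$, keep alive a uniformly random subset containing a $1/M$ fraction of the alive jobs of each group. Split the groups into bundles of $k-i+1$ groups. For each bundle, reveal the set of its alive jobs, with slack $i-1$.

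One job in each group survives all $k$ steps, and a set revealed at step $i$ contains $k-i+1$ survivors. Crashing the survivors shows that $\OPT(k)\le k!$.

Let $E$ be the expected total cost of the algorithm. After step $i$ it must have bought at least $k!/(k-i+1)$ days on alive jobs. Given the past, any job is alive after step $i$ with probability at most $1/M$. So earlier purchases contribute at most $E/M$ of these days in expectation. Summing over $i$ gives $E\ge k!\,H_k-kE/M$. Hence on some instance the expected cost is at least
\[
\frac{H_k}{1+k/M}\,\OPT(k).
\]
Let $M\to\infty$.
\end{proof}

\section{Summary \& future work}

Suppose that jobs are revealed as their total float is used up and that purchases cannot be refunded. With integer durations and positive convex costs, a project can then be crashed within a factor $O(\log\log\min\{k,\Delta\})$ of the optimum. The ratio $H_k$ is the best possible for fractional plans on arbitrary set systems, but it is far from the best possible on networks.

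We have no lower bound for networks that grows with $k$. Is there an online algorithm for $k$-crashing with a constant ratio?

\end{document}
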